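# On the Error-Propagation of Hotelling's Deflation with Krylov Sub-routines: Power Iteration Is Stable and Lanczos Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Hotelling's deflation computes principal components one at a time, subtracting each approximate component before it searches for the next. Liao, Kim, Barnum and Kyrillidis bounded the resulting error when each component comes from power iteration, and asked what happens with the Lanczos method and with momentum. We show that the two answers are opposite. For power iteration and momentum, the number of iterations $t$ per component need only grow logarithmically with the dimension $d$ and the number of components $K$. No eigengap is required, and momentum is optimal among all matrix-vector sub-routines up to logarithms. For the Lanczos method, we construct covariance matrices with $d\le t^{O(1)}$, whose top $K$ eigenvalues lie within a factor of three, on which the deflated matrix becomes $t$ times larger in norm than the input. This happens in exact arithmetic and with overwhelming probability. The vector that explains the most variance in each Krylov space thus needs polynomially many iterations where the plain power iterate needs logarithmically many.

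## 1 Introduction

Principal Component Analysis (PCA) summarizes a dataset by the leading eigenvectors of its covariance matrix $\Sigma\in\mathbb R^{d\times d}$. The first component maximizes $v^\top\Sigma v$ over unit vectors. The deflation method of Hotelling (1933) reduces the search for $K$ components to $K$ such problems:

$$\Sigma_1=\Sigma,\qquad v_k=\mathtt{PCA}(\Sigma_k,t),\qquad \rho_k=v_k^\top\Sigma_kv_k,\qquad \Sigma_{k+1}=\Sigma_k-\rho_kv_kv_k^\top. \tag{1}$$

Here $\mathtt{PCA}(\cdot,t)$ returns an approximate top eigenvector after $t$ iterations. The last matrix $\Sigma_{K+1}$ is the error of the computed rank-$K$ approximation. With an exact sub-routine, its norm is the $(K+1)$-st eigenvalue of $\Sigma$.

An inexact call alters the input of every later call. Liao et al. (2024) bounded this effect by quantities exponential in $K$. For power iteration, their guarantee requires distinct eigenvalues and $t$ of order at least $K$ divided by a relative eigengap. They left the Lanczos method and power iteration with momentum open.

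One would expect Lanczos to be the safest choice. It searches the whole Krylov space, which contains both the power iterate and the momentum iterate, and returns the vector with the largest Rayleigh quotient. We show that this expectation is wrong. Our contributions are as follows.

- Theorem 4.1, the main result, shows that deflation with $t$ Lanczos steps can produce $\|\Sigma_{K+1}\|_2>t\|\Sigma\|_2$ in dimension polynomial in $t$. Together with Proposition 4.2, it shows that the worst-case number of steps needed for stability is a power of $K$, up to logarithms.
- Theorem 3.1 gives a condition on the sub-routine under which errors do not accumulate, with no assumption on eigengaps. Corollary 3.2 verifies it for power iteration and for momentum. On the matrices of Theorem 4.1, both are nearly exact with the same $t$.
- Theorem 3.3 shows that no matrix-vector sub-routine improves on the worst-case error of momentum by more than logarithmic factors.

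**Related work.** Parlett (1998, Section 5.1) discusses the accuracy of deflation by subtraction. Lin, Lu and Bai (2021) prove backward stability of a shifted version when every call has residual $O(K^{-1/2})$. Liao, Su and Kyrillidis (2025) and Vandchali, Liao and Kyrillidis (2025) extend the analysis of Liao et al. to parallel deflation and to low-rank regression. These works bound the error from above.

For deflation by projection, Allen-Zhu and Li (2016) gave a gap-free analysis, which Jambulapati et al. (2024) developed further. Our Theorem 3.1 adapts the localization condition and interlacing argument of Allen-Zhu and Li. The additional point is to control the negative eigenvalues that (1) creates. Allen-Zhu and Li also recommend Lanczos as a sub-routine. Theorem 4.1 concerns a different update and does not contradict their theorems, but it shows that the recommendation does not carry over to (1).

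Kuczyński and Woźniakowski (1992) analyzed a single randomly started Lanczos run. The instability found here is unrelated to the loss of orthogonality caused by rounding (Paige, 1980). Theorem 3.3 uses the Gaussian conditioning technique of matrix-vector lower bounds (Simchowitz, El Alaoui and Recht, 2018; Braverman et al., 2020).

## 2 Problem Setup and Notations

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A-z$ for $A-zI$. The eigenvalues of a symmetric matrix are $\lambda_1(A)\ge\dots\ge\lambda_d(A)$, and $A=A_+-A_-$ is its decomposition into positive and negative parts. The Chebyshev polynomial $T_n$ satisfies $|T_n|\le1$ on $[-1,1]$ and $T_n(1+x)\ge\frac12(1+\sqrt{2x})^n$ for $x\ge0$. For invertible $M$, $\mathcal N_M$ is the density of $Mg$ with $g$ standard Gaussian. The letters $c,C$ denote positive absolute constants.

**Problem setup.** The matrix $\Sigma$ is symmetric with eigenvalues $1\ge\lambda_1^*\ge\dots\ge\lambda_d^*\ge\lambda^*_{d+1}:=0$. Arithmetic is exact. On input $A$, each of the following sub-routines draws a fresh standard Gaussian vector $g$ and returns a unit vector $v$.

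- *Power iteration* returns $v\propto A^tg$.
- *Lanczos* returns a maximizer of $v^\top Av$ in $\mathcal K_t=\mathrm{span}(g,Ag,\dots,A^{t-1}g)$. The eigenpairs of the compression of $A$ to $\mathcal K_t$ are the *Ritz pairs*, so $v$ is the top Ritz vector.
- *Momentum* with parameter $\gamma$ returns $v\propto T_{t-1}(A/b)g$, where $b$ is $1-\gamma/2$ times the top Ritz value. This is the momentum iterate of Xu et al. (2018). It uses the same $t$ matrix-vector products as Lanczos.

When discussing a single step of (1), we write

$$A=\Sigma_k,\quad A'=\Sigma_{k+1},\quad v=v_k,\quad\rho=\rho_k,\quad r=(A-\rho)v=A'v,\quad\beta=\|r\|.$$

We use Weyl's inequality and interlacing throughout. In particular, one step changes the number of eigenvalues in any interval by at most one. If $\rho\ge0$, then $\lambda_{j+1}(A)\le\lambda_j(A')\le\lambda_j(A)$. The next two tools are proved in Appendix C.

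**Lemma 2.1.** *Let $F(z)=\det(A'-z)/\det(A-z)$ and $F_0(z)=z/(z-\rho)$.*

*(a) We have $F(z)=1-\rho v^\top(A-z)^{-1}v$ and $1/F(z)=1+\rho v^\top(A'-z)^{-1}v$. Moreover,*

$$F(z)=F_0(z)-\frac{\rho}{(\rho-z)^2}\,r^\top(A-z)^{-1}r. \tag{2}$$

*(b) If $\rho>0$ and $\|A\|,\|A'\|\le L$, then $\operatorname{tr}A'_--\operatorname{tr}A_-\ge\rho\beta^2/(4L^2)$.*

**Lemma 2.2** (cf. Kuczyński and Woźniakowski, 1992). *Suppose that the spectrum of $A$ lies in an interval of length $L$. Suppose also that $\|g\|\le G|g^\top e|$ for a unit top eigenvector $e$, where $G\ge2$. Then the top Ritz value is at least $\lambda_1(A)-CL\log^2(Gt)/t^2$.*

## 3 Sub-routine Agnostic Error Propagation

Call a step *$(\gamma,\zeta)$-localized* if the component of $v$ on the eigenvalues of $A$ below $(1-\gamma)\lambda_1(A)$ has norm at most $\zeta$. Such a vector need not be close to any single eigenvector.

**Theorem 3.1.** *Let $0<\gamma\le1/4$, $\lambda_K^*\ge2\gamma^2$ and $\zeta=\gamma^3/(100K)$. If $k\le K$ and the first $k$ steps of (1) are $(\gamma,\zeta)$-localized, then*

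$$-\gamma^2I\preceq\Sigma_{k+1}\preceq\frac{\lambda^*_{k+1}+\gamma^3}{1-\gamma}\,I,\qquad|\rho_k-\lambda_k^*|\le2\gamma\lambda_k^*. \tag{3}$$

**Remark 1.** The number of components affects the required accuracy only through $\zeta$. For the sub-routines below, decreasing $\zeta$ costs only a logarithm.

**Corollary 3.2.** *Let $0<\gamma\le1/4$, $\lambda_K^*\ge2\gamma^2$ and $0<\omega\le1/2$. With probability at least $1-\omega$, (3) holds for all $k\le K$ if we use*

$$\text{power iteration with } t\ge\frac C\gamma\log\frac d{\gamma\omega},\qquad\text{or momentum with } t\ge\frac C{\sqrt\gamma}\log\frac d{\gamma\omega}.$$

Suppose that $\Sigma$ has rank $K$ and $\lambda_K^*$ is bounded below. Up to logarithms, the final error is then $O(t^{-2})$ for power iteration and $O(t^{-4})$ for momentum. The second rate cannot be improved.

**Theorem 3.3.** *Consider any randomized sub-routine that accesses its input through at most $t$ adaptively chosen matrix-vector products. There is a matrix $\frac1{12}I\preceq\Sigma\preceq I$ of dimension $d\le Ct^6$ for which, with $K=d$, we have $\|\Sigma_{K+1}\|\ge ct^{-4}$ with probability at least $0.9$.*

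### 3.1 Proof Overview

Suppose that $v$ lies exactly in the spectral subspace of the window $[(1-\gamma)\lambda_1(A),\lambda_1(A)]$. The update then acts only on that subspace. It moves exactly one eigenvalue out of the window, to a point of $[-\gamma^2/3,0]$, and later steps never touch that eigenvalue. The error $\zeta$ is absorbed additively by Weyl's inequality.

For Theorem 3.3, we show that $t$ queries to a Gaussian matrix leave $\beta\ge ct^{-2}$. Lemma 2.1(b) turns this residual into a negative eigenvalue, and no step is left over to remove it. The details are in Appendix A.

## 4 Error Propagation When Using the Lanczos Method

**Theorem 4.1.** *There are absolute constants $C$ and $t_0$ with the following property. For every $t\ge t_0$, there exist $K<d\le t^C$ and a positive definite $\Sigma\in\mathbb R^{d\times d}$ with*

$$1\ge\lambda_1^*\ge\lambda^*_{K+1}\ge1/3$$

*such that deflation with $t$ Lanczos steps per component satisfies*

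$$\mathbb P\big(\lambda_d(\Sigma_{K+1})<-t\big)>1-e^{-t/20}.$$

**Remark 2.** For the same $\Sigma$, $K$ and $t$, Corollary 3.2 with $\omega=1/t$ gives $\|\Sigma_{K+1}\|\le\lambda^*_{K+1}+O(\log t/t)$ for power iteration. For momentum the excess is $O(\log^2t/t^2)$. In contrast, a guarantee for Lanczos of the form "the error stays bounded whenever $t\ge t^*$" must have $t^*>d^{1/C}$ on these matrices. The repair costs no extra products: keep the Ritz value and replace the Ritz vector by the momentum iterate.

**Remark 3.** The failure is visible in the computed components. Since all $\rho_k\le1$, the matrix $V=[v_1,\dots,v_K]$ has $\|V\|^2>t$, whereas exact components give $\|V\|=1$. Repeated eigenvalues are not the cause. For almost all starting vectors, $\Sigma_{K+1}$ is continuous in $\Sigma$ at our example, so the theorem also holds for nearby matrices with distinct eigenvalues.

**Remark 4.** Our proof gives a very large $C$, which we have not tried to reduce. The theorem is an asymptotic separation and does not predict the dimension at which the effect appears in practice. Polynomial growth is nevertheless the true behavior, by the next result.

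**Proposition 4.2.** *Let $0<\eta,\omega\le1/2$ and $t\ge C\sqrt K\,\eta^{-1}\log(d/(\eta\omega))$. For every $\Sigma$, deflation with Lanczos satisfies $\|\Sigma_{K+1}\|^2\le(\lambda^*_{K+1})^2+\eta^2$ with probability at least $1-\omega$.*

### 4.1 What Does the Ritz Vector Tell Us?

Let $\pi$ be the monic polynomial whose roots are the $t$ Ritz values. It is characterized by $\pi(A)g\perp\mathcal K_t$. Put

$$p(x)=\frac{\pi(x)}{x-\rho},\qquad u=p(A)g,\qquad\text{so that } v=u/\|u\|.$$

Let $\mathcal U$ be the open set of $g$ for which $\dim\mathcal K_{t+1}=t+1$ and no Ritz value is an eigenvalue of $A$. On $\mathcal U$, the Ritz values are simple and depend smoothly on $g$.

If $p$ were fixed, $u$ would have density $\mathcal N_{p(A)}$. Although $p=p_g$ depends on $g$, this dependence does not change the Jacobian.

**Lemma 4.3.** *For every Borel set $\mathcal G\subset\mathcal U$, the law of $u$ restricted to the event $\{g\in\mathcal G\}$ has density*

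$$\sum_{g\in\mathcal G:\ p_g(A)g=u}\mathcal N_{p_g(A)}(u).$$

*The sum has at most $d^t$ terms.*

The other Ritz vectors are orthogonal to $v$, so $A$ and $A'$ act on them identically. This gives two exact identities.

**Lemma 4.4.** *Let $g\in\mathcal U$. Every root $\theta$ of $p$ satisfies $F(\theta)=F_0(\theta)$. Every polynomial $\chi$ of degree at most $t-2$ satisfies*

$$p(A')\,(A-\rho)\chi(A)g=\chi(A')A'u. \tag{4}$$

### 4.2 Proof Overview of Theorem 4.1

The *nodes* of an interval $J$ are the $t+1$ zeros of $T_{t+1}$, mapped affinely from $[-1,1]$ to $J$. Set

$$m=5000,\qquad\varepsilon=t^{-m},\qquad k_0=\varepsilon^{-22},\qquad K=\varepsilon^{-510}.$$

Let $\Sigma$ be diagonal, and let each node of $J_i$ be an eigenvalue of multiplicity $2\mu_i$, where

$$J_1=[\tfrac34,1],\ \ \mu_1=k_0;\qquad J_2=[\tfrac12-\varepsilon^4,\tfrac12],\ \ \mu_2=K^8;\qquad J_3=[0,\varepsilon],\ \ \mu_3=K^4.$$

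For large $t$, this matrix is positive definite, has $\lambda_{K+1}^*\ge1/3$, and has dimension $d\le\varepsilon^{-4081}$.

Deflating the block in $J_1$ creates many negative eigenvalues. The block in $J_2$ supplies the later components and keeps $\beta$ from being too small. The block in $J_3$ keeps almost all later spurious eigenvalues near zero.

The early negative eigenvalues can only move left. If they never pass $-t$, there must be a long *quiet* run of steps in which the Ritz vectors are almost orthogonal to their eigenvectors (Lemma B.4).

The main task is to rule out such a run (Lemma B.7). The danger is that these eigenvalues might collapse into a few clusters, which $p$ could suppress with one root each. We show that the dynamics expands volume, which prevents this. A group of $n$ negative eigenvalues can be represented exactly by an $n\times n$ matrix that evolves as $B\mapsto B-ww^\top$. Lemmas 4.3 and 4.4 show that each quiet step multiplies an upper bound on the density of $B$ by

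$$\exp\big(t^{O(1)}-n\beta^2/t^{O(1)}\big).$$

For large $n$ this factor is below $1/2$. Since $B$ stays in a bounded set, a long quiet run has negligible probability. Appendix B gives the full proof.

## 5 Conclusion and Future Work

Error propagation in Hotelling's deflation depends on which vector is extracted from the Krylov space. Fixed polynomial filters confine the error to the top of the spectrum, where it does not accumulate. The Ritz vector gains variance by accepting small components far from the top, and these components can add up without bound.

Three questions remain open. The first is the exact power of $K$ that Lanczos requires, which our results place between a small positive constant and $1/2$. The second is whether deflation by projection has the same instability, since our argument relies on the negative eigenvalues that (1) creates. The third is what happens when each Lanczos run stops at a residual tolerance rather than after a fixed number of steps.

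## A Missing Proofs from Section 3

### A.1 Proof of Theorem 3.1

We first show by induction that $\rho_j>0$ and $\Sigma_{j+1}\succeq-(\gamma^2/3+8j\zeta)I$ for $j\le k$. At step $j$, we have $\|A\|\le1$ and $\mu:=\lambda_1(A)\ge\lambda_j^*$. Localization gives

$$\rho_j\ge(1-\gamma)\mu-2\zeta^2\ge(1-2\gamma)\lambda_j^*>0.$$

Let $W$ be the spectral subspace of $A$ for the window $[(1-\gamma)\mu,\mu]$. Let $\hat v$ be the normalized projection of $v$ on $W$, and let $\hat A$ be the result of deflating $A$ with $\hat v$. Then $\|v-\hat v\|\le2\zeta$, so $\|A'-\hat A\|\le8\zeta$. Also $\hat A=A$ on $W^\perp$.

By interlacing, all eigenvalues of $\hat A|_W$ except the smallest lie in the window. The smallest is at most $0$, because $\hat v^\top\hat A\hat v=0$. The residual $\hat\beta$ of $\hat v$ is at most $\gamma\mu/2$. For $x>0$, identity (2) on $W$ gives

$$\frac{\det(\hat A|_W+x)}{\det(A|_W+x)}\ge\frac1{\hat\rho+x}\Big(x-\frac{\hat\beta^2}{(1-\gamma)\mu}\Big),$$

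which is positive for $x>\gamma^2/3$. So the smallest eigenvalue lies in $[-\gamma^2/3,0]$. Weyl's inequality completes the induction and gives the lower bound in (3).

For the upper bound, put $c_j=\lambda^*_{k+1}+8(j-1)\zeta$. Let $N_j$ count the eigenvalues of $\Sigma_j$ strictly above $c_j$, so that $N_1\le k$. Suppose that $(1-\gamma)\lambda_1(\Sigma_{k+1})>c_{k+1}$. Since $\lambda_1(\Sigma_j)$ is nonincreasing, the window at each step $j\le k$ lies above $c_j$. Hence $\hat A$ has exactly $N_j-1$ eigenvalues above $c_j$, and $N_{j+1}\le N_j-1$. This forces $N_{k+1}=0$, a contradiction.

Finally, $\rho_k\le\lambda_1(\Sigma_k)\le(\lambda_k^*+\gamma^3)/(1-\gamma)\le(1+2\gamma)\lambda_k^*$. ∎

### A.2 Proof of Corollary 3.2

A coordinate of a uniform unit vector in $\mathbb R^d$ has modulus at most $x$ with probability at most $x\sqrt d$. So with probability at least $1-\omega$, every step satisfies the hypothesis on $g$ in Lemma 2.2 with $G=K\sqrt d/\omega$.

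Suppose that the steps before step $k$ are localized, and let $\mu=\lambda_1(\Sigma_k)\ge2\gamma^2$. By Theorem 3.1, the spectrum of $\Sigma_k$ lies in $[-\mu/2,\mu]$.

For power iteration, the component of $v$ below the window has norm at most $G(1-\gamma)^t\le\zeta$.

For momentum, Lemma 2.2 puts the top Ritz value in $[(1-\gamma/2)\mu,\mu]$. Hence $(1-\gamma)\mu\le b\le(1-\gamma/2)\mu$, and every eigenvalue below the window lies in $[-b,b]$. The corresponding component of $v$ has norm at most $G/T_{t-1}(1+\gamma/2)\le\zeta$.

In both cases step $k$ is localized, and the result follows by induction. ∎

### A.3 Proof of Theorem 3.3

Let $W$ be a symmetric $d\times d$ matrix with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it. Put $\Sigma=(3I+W)/6$. For large $d$, we have $\|W\|\le5/2$ with probability at least $0.95$, and then $\frac1{12}I\preceq\Sigma\preceq I$. By averaging, it suffices to show that for each deterministic sub-routine, this event and the stated lower bound hold together with probability at least $0.9$.

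Consider the first call. We append its output as an extra query and orthonormalize. We may therefore assume that the queries are the orthonormal columns $q_1,\dots,q_n$ of a matrix $Q$, with $n=t+1$, and that $v=Qx$.

Let $z_i$ be the component of $Wq_i$ orthogonal to $q_1,\dots,q_i$, and let $D_{ii}=q_i^\top Wq_i$. By rotation invariance, given the earlier answers, $z_i$ is an isotropic Gaussian vector on that orthogonal complement with coordinate variance $1/d$, and $D_{ii}\sim N(0,2/d)$. With $Z=[z_1,\dots,z_n]$ and $D$ diagonal, it follows that

$$\mathbb E\big(\|Z^\top Z-I\|_F^2+\|D\|_F^2\big)=O(n^2/d).$$

Take $d=Cn^6$. With probability at least $0.95$, both norms are at most $\eta=1/(100n^2)$.

The matrix $M=Z^\top Q$ is strictly upper triangular, and $\|M\|\le\|Z\|\le1+\eta$. Symmetry of $W$ gives $WQ=Z+QM+QD$. So $\theta=v^\top Wv=x^\top(M^\top+M+D)x$ lies within $3\eta$ of some $\theta'\in[-2,2]$, and

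$$Z^\top(W-\theta)v=(Z^\top Z+M^2+MD-\theta M)x.$$

The right side is within $9\eta$ of $(I-\theta'M+M^2)x$. Since $M^n=0$,

$$(I-\theta'M+M^2)^{-1}=\sum_{j<n}U_j(\theta'/2)M^j,$$

where $U_j$ is the Chebyshev polynomial of the second kind. As $|U_j|\le j+1$ on $[-1,1]$, this inverse has norm at most $2n^2$. Hence $\beta\ge ct^{-2}$.

By interlacing, $\Sigma_2$ has $d-1$ eigenvalues that are at least $1/12$. By Lemma 2.1(b), the remaining one is at most $-ct^{-4}$. So all singular values of $\Sigma_2$ are at least $ct^{-4}$. The matrix $\Sigma_{d+1}-\Sigma_2$ has rank at most $d-1$, and testing on a unit vector in its kernel gives $\|\Sigma_{d+1}\|\ge ct^{-4}$. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Proposition 4.2

We show by induction on $k$ that $\|\Sigma_{k+1}\|^2\le(\lambda^*_{k+1})^2+\eta^2$, working on the event used in A.2. For $j\le k$, we have $\|\Sigma_j\|\le2$ and $\lambda_1(\Sigma_j)\ge\lambda_j^*$. Lemma 2.2 gives $\rho_j\ge\lambda_j^*-\eta^2/(2K)$, and hence $\rho_j^2\ge(\lambda_j^*)^2-\eta^2/K$. Therefore

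$$\|\Sigma_{k+1}\|_F^2=\|\Sigma\|_F^2-\sum_{j\le k}\rho_j^2\le\sum_{j>k}(\lambda_j^*)^2+\eta^2.$$

The $i$-th singular value of $\Sigma_{k+1}$ is at least $\lambda^*_{k+i}$. Subtracting the squares of these bounds for $i\ge2$ proves the claim. This last step is the reverse Eckart–Young argument of Gu (2015). ∎

### B.2 Proof of Lemma 4.3

Put $y=\pi(A)g$, and let dots denote derivatives along a variation of $g$. Since $\pi$ is monic, $\dot y=\pi(A)\dot g+e$ with $e\in\mathcal K_t$. Differentiating the relations $g^\top A^i\pi(A)g=0$ for $i<t$ gives

$$(A^ig)^\top\big(2\pi(A)\dot g+e\big)=0.$$

Thus $\dot y=(I-2P)\pi(A)\dot g$, where $P$ is the orthogonal projector on $\mathcal K_t$.

We also have $y=(A-\rho)u$ with $\rho=u^\top Au/\|u\|^2$. Differentiating this gives $\dot y=(I-2vv^\top)(A-\rho)\dot u$.

Both $I-2P$ and $I-2vv^\top$ are orthogonal. So the Jacobian determinant of $g\mapsto u$ has modulus $|\det\pi(A)|/|\det(A-\rho)|=|\det p(A)|\ne0$. The change of variables formula, summed over preimages, gives the stated density.

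It remains to count preimages. For a root $\theta$ of $p$, the vector $y_\theta=(A-\theta)^{-1}y$ lies in $\mathcal K_t$. Hence

$$y^\top(A-\theta)^{-1}y=0. \tag{5}$$

The vector $u$ determines $y\ne0$, and (5) has fewer than $d$ solutions $\theta$. So there are at most $d^t$ choices of $p$, and each determines $g=p(A)^{-1}u$. ∎

### B.3 Proof of Lemma 4.4

Since $r=y/\|u\|$, the first claim follows from (2) and (5).

The vector $y_\theta$ is a Ritz vector for $\theta\ne\rho$, so it is orthogonal to $v$. Therefore $(A'-\theta)y_\theta=y=A'u$. Write $\chi(x)/p(x)=\sum_\theta c_\theta/(x-\theta)$. Then

$$(A-\rho)\chi(A)g=\chi(A)p(A)^{-1}y=\sum_\theta c_\theta y_\theta.$$

Applying $p(A')$ to this vector gives $\chi(A')A'u$. ∎

### B.4 Proof of Theorem 4.1: Existence of a Quiet Block

We use the matrix of Section 4.2 and take $t$ large. In addition to the parameters defined there, set

$$x_0=t^{-12},\quad h=\varepsilon^9,\quad N=\varepsilon^{-33},\quad\delta=\varepsilon^{45},\quad\tau=\varepsilon^{-68},\quad\ell=\varepsilon^{200}.$$

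Every factor written $t^C$ below has $C\le100$, and so is at most $\varepsilon^{-1/50}$. Let $J^+$ be the interval $J$ extended by $|J|/t^2$ at each end.

Before each step, fix an eigenbasis of $A$ ordered by eigenvalue, and let $g_j$ be the coordinates of $g$ in it. Call the step *typical* if the following hold.

- **(T1)** $g_j^2\le t$ for every $j$.
- **(T2)** Any $n\ge t$ consecutive coordinates have sum of squares at least $n/2$.
- **(T3)** If $\|A\|\le t$, then every Ritz value is at distance at least $e^{-t^3}$ from the spectrum of $A$.

By interlacing, the nodes of $J_2$ and $J_3$ keep multiplicities at least $\mu_2$ and $\mu_3$ during all $K$ steps. The nodes of $J_1$ keep multiplicity at least $\mu_1$ during the first $k_0$ steps. In particular, a typical step with $\|A\|\le t$ has $g\in\mathcal U$.

**Lemma B.1.** *All $K$ steps are typical with probability at least $1-e^{-t/18}$.*

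*Proof.* At a given step, (T1) and (T2) fail with probability at most $2de^{-t/2}+d^2e^{-t/16}$, by Gaussian and chi-square tail bounds.

For (T3), write $\lambda_j=\lambda_j(A)$ and fix an eigenvalue $\lambda$. Heine's formula for orthogonal polynomials (Szegő, 1939, Section 2.2) states that

$$\pi(\lambda)=\frac{\sum_{|S|=t}\Delta_S^2\prod_{j\in S}g_j^2(\lambda-\lambda_j)}{\sum_{|S|=t}\Delta_S^2\prod_{j\in S}g_j^2},\qquad\Delta_S=\prod_{i<j,\ i,j\in S}(\lambda_i-\lambda_j).$$

Let $S_0$ contain one index for each node of $J_3$, except the node nearest to $\lambda$. Condition on the coordinates outside $S_0$. The numerator is then affine in each $g_j^2$ with $j\in S_0$, and the coefficient of their product has modulus at least $(\varepsilon/t^3)^{t^2}$.

For every real $x$, we have $\mathbb P(|g_j^2-x|\le e^{-t})\le2e^{-t/2}$. Apply this to the $t$ variables one at a time. Outside an event of probability $2te^{-t/2}$, the numerator has modulus at least $(\varepsilon/t^3)^{t^2}e^{-t^2}$.

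Under (T1), the denominator is at most $(2t)^{t^2}(td)^t$. So $|\pi(\lambda)|\ge\exp(-O(t^2\log t))$. Each linear factor of $\pi(\lambda)$ has modulus at most $2t$, so each has modulus at least $e^{-t^3}$. A union bound over $\lambda$ and over the steps finishes the proof, because $K$ and $d$ are polynomial in $t$. ∎

Suppose that all steps are typical. We claim that

$$\tfrac12-\varepsilon^4-\varepsilon^5\le\rho_k\le1\qquad\text{for all }k\le K. \tag{6}$$

By induction, the spectrum of $A$ lies in $[-K,1]$. At most $3tK^4$ eigenvalues lie outside $J_2$. So (T1) gives $g^\top(A-\frac12+\varepsilon^4)g\ge-6t^2K^5$, while (T2) gives $\|g\|^2\ge K^8$. Since $\rho$ is at least the Rayleigh quotient of $g$, (6) follows.

The matrices $\Sigma_k\preceq I$ therefore decrease with $k$. If also $\lambda_d(\Sigma_{K+1})\ge-t$, then we are in the event

$$\mathcal E=\{\text{all steps are typical, and }\|\Sigma_k\|\le t\text{ for all }k\le K+1\}.$$

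It suffices to prove that $\mathbb P(\mathcal E)\le Ke^{-t}$. We assume $\mathcal E$ for the rest of this subsection.

By (T2) and Lemma C.1, every polynomial $Q$ of degree at most $t$ satisfies

$$\max_{J_i^+}Q^2\le\frac{64}{\mu_i}\|Q(A)g\|^2. \tag{7}$$

This holds at every step for $i=2,3$, and during the first $k_0$ steps for $i=1$. Write $v=q(A)g$ with $q=p/\|u\|$. Call a step *regular* if $v^\top(A-\frac12)_+v\le\varepsilon^5$.

**Lemma B.2.** *Every regular step has $\varepsilon^4t^{-4}\le\beta\le t\varepsilon^2$. For every $k>k_0$, the matrix $\Sigma_k$ has at least $k_0t^{-13}$ eigenvalues in $[-t,-2x_0]$.*

*Proof.* In a regular step, (6) gives

$$\beta^2\le(t+1)\,v^\top|A-\tfrac12|\,v\le(t+1)(2\varepsilon^5+\tfrac12-\rho)\le t^2\varepsilon^4.$$

Take $i=2$ for a regular step, and $i=1$ for a step $k\le k_0$. In both cases $\rho$ is within $|J_i|/(2t^2)$ of $J_i$. For $i=2$ this follows from (6) and regularity. For $i=1$, the top eigenvalue is still the largest node of $J_1$, and Lemma 2.2 with $L=t+1$ and $G=\sqrt{td}$ gives $\rho\ge3/4$.

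We show that $\beta\ge|J_i|t^{-4}$. We may assume that $\beta\le|J_i|/(4t^2)$. By Chebyshev's inequality, at least $3/4$ of the squared norm of $v$ then lies on eigenvalues in $J_i^+$. There are at most $t^2\mu_i$ such eigenvalues. For $i=2$ this bounds $d$, and for $i=1$ it holds because eigenvalues only decrease. So (T1) gives $\max_{J_i^+}q^2\ge3/(4t^3\mu_i)$.

Put $Q(x)=(x-\rho)q(x)$, so that $\|Q(A)g\|=\beta$. The mean value theorem, Markov's inequality for polynomials, and (7) give

$$\max_{J_i^+}|q|\le\max_{J_i^+}|Q'|\le\frac{2t^2}{|J_i|}\max_{J_i^+}|Q|\le\frac{16t^2\beta}{|J_i|\sqrt{\mu_i}}.$$

Comparing the two bounds on $q$ yields $\beta\ge|J_i|t^{-4}$.

By Lemma 2.1(b), each of the first $k_0$ steps increases $\operatorname{tr}A_-$ by at least $t^{-11}$. The matrix $\Sigma_{k_0+1}$ has at most $k_0$ negative eigenvalues, each at least $-t$. Those above $-2x_0$ contribute at most $2k_0t^{-12}$ to this trace. So at least $k_0t^{-13}$ eigenvalues are at most $-2x_0$, and this persists because the matrices decrease. ∎

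**Lemma B.3.** *At most $t\varepsilon^{-32}$ steps are not regular. Every $\Sigma_k$ has at most $N$ eigenvalues outside $J_2\cup J_3^+$.*

*Proof.* Let $P=(A-\frac12)_+$. The quantity $\|P\|_F^2$ starts below $tk_0$ and never increases. We have $A'-\frac12\preceq P-\varepsilon^5vv^\top$. So in a step that is not regular,

$$\|(A'-\tfrac12)_+\|_F^2\le\|P-\varepsilon^5vv^\top\|_F^2\le\|P\|_F^2-\varepsilon^{10}.$$

This proves the first claim.

For the second, define

$$\eta_k=\frac{\varepsilon}{2t^2}\Big(1+\frac{k-1}K\Big),\qquad Z_k=[-\eta_k,\varepsilon+\eta_k]\subset J_3^+.$$

We show that if step $k$ is regular, then $A'$ has strictly more eigenvalues in $Z_{k+1}$ than $A$ has in $Z_k$.

Let $U_{\rm in}$ and $U_{\rm out}$ be the spectral subspaces of $A$ for $J_3$ and for $Z_k\setminus J_3$. Decompose $v=v_{\rm in}+v_{\rm out}+\bar v$, with $\bar v$ orthogonal to both. Since $\rho$ is at distance at least $1/3$ from $Z_k$, we have $\|v-\bar v\|\le3\beta$.

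Interlacing gives $\dim U_{\rm out}\le2K$. By (T1) and (7), $\|v_{\rm out}\|^2\le128tK^{-3}$. Put $A''=A-\rho(v-v_{\rm out})(v-v_{\rm out})^\top$. Then

$$\|A'-A''\|\le2\|v_{\rm out}\|\le\min(6\beta,\ \eta_{k+1}-\eta_k).$$

The matrix $A''$ agrees with $A$ on the invariant subspace $U_{\rm out}$. On $U_{\rm in}$ it differs from $A$ by at most $3\beta$. Also $\|A''\bar v\|=O(t\beta)$, because $\|A'v\|=\beta$. Hence

$$\|(A''-\varepsilon/2)x\|\le\big(\varepsilon/2+O(t\beta)\big)\|x\|\qquad\text{for }x\in U_{\rm in}\oplus\mathbb R\bar v\subset U_{\rm out}^\perp.$$

Since $t\beta\le t^2\varepsilon^2$ is much smaller than $\eta_k$, the matrix $A''$ has at least $\dim U_{\rm out}+\dim U_{\rm in}+1$ eigenvalues in $Z_k$. By Weyl's inequality, $A'$ has at least that many in $Z_{k+1}$.

The number of eigenvalues in $J_2$ drops by at most one per step. So the number outside $J_2\cup Z_k$ does not increase in a regular step, and it increases by at most two in any other step. It is therefore at most $2(t+1)k_0+2t\varepsilon^{-32}\le N$. ∎

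Let $v_-$ be the component of $v$ on the eigenvalues of $A$ below $-x_0/2$, and let $v_+=v-v_-$. Call a step *quiet* if it is typical and the following hold.

- **(Q1)** We have $\|A\|,\|A'\|\le t$. The matrix $A$ has at most $N$ eigenvalues outside $J_2\cup J_3^+$, and at least $k_0t^{-13}$ eigenvalues in $[-t,-2x_0]$.
- **(Q2)** We have $\frac13\le\rho\le1$, $\ \varepsilon^4t^{-4}\le\beta\le t\varepsilon^2$ and $\|v_-\|\le\ell$.

Divide the steps after $k_0$ into consecutive blocks of length $\tau$, discarding any remainder.

**Lemma B.4.** *On $\mathcal E$, some block consists only of quiet steps.*

*Proof.* By Lemma B.3, the quantity $\operatorname{tr}(A+x_0/2)_-$ never exceeds $Nt$. Each step increases it by at least $\rho\|v_-\|^2$, as one sees by taking the trace of $-(A'+x_0/2)$ over the negative spectral subspace of $A+x_0/2$. So at most $3Nt\ell^{-2}$ steps have $\|v_-\|>\ell$.

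With (6) and Lemmas B.2 and B.3, at most $\varepsilon^{-434}$ steps fail to be quiet. There are more than $\varepsilon^{-441}$ blocks. ∎

### B.5 Proof of Theorem 4.1: Quiet Blocks Are Improbable

We no longer assume $\mathcal E$. Fix a block and condition on the history before it. We may assume that the current matrix satisfies the conditions on $A$ in (Q1), since otherwise the block is not quiet. Write $X\approx Y$ for $X=Y(1+O(\varepsilon^{10}))$.

**Choosing a group of eigenvalues.** Cover $[-t,-2x_0]$ by at most $t\varepsilon^{-11}$ cells of length $\varepsilon^{11}$. Some cell contains at least $\varepsilon^{-10}$ eigenvalues. Each of the two adjacent intervals of the same length contains at most $N$ eigenvalues, and hence a point at distance at least $2\delta$ from the spectrum. These two points bound an interval $I\subset[-t-1,-x_0]$ with $|I|\le3\varepsilon^{11}$. It contains $n$ eigenvalues, where

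$$\varepsilon^{-10}\le n\le N.$$

We keep $I$ fixed throughout the block. Let $a$ be its left endpoint, and let $\Gamma$ be the circle with diameter $I$.

**The group stays isolated.** Consider a quiet step, and put $F_+(z)=1-\rho v_+^\top(A-z)^{-1}v_+$. This function is analytic for $\operatorname{Re}z<-x_0/2$. For real $z\in[-t-1,-3x_0/4]$, the computation that proves (2) gives

$$F_0(z)-F_+(z)=\frac{\rho}{(\rho-z)^2}\,r_+^\top(A-z)^{-1}r_++O(t\ell^2),\qquad r_+=(A-\rho)v_+.$$

Here $\|r_+\|^2=\beta^2-O(t^2\ell^2)$, and every eigenvalue carrying $r_+$ exceeds $z$ by at least $x_0/4$. So the right side lies between $t^{-C}\beta^2$ and $t^C\beta^2$. By (Q2),

$$10h\le F_0(z)-F_+(z)\le\varepsilon^3,\qquad x_0/2\le F_0(z)\le1. \tag{8}$$

In particular, $F_+(-3x_0/4)>0$. So $A''=A-\rho v_+v_+^\top$ has exactly the same eigenvalues and eigenspaces as $A$ below $-3x_0/4$. Also $\|A'-A''\|\le2\ell$.

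The distance from the endpoints of $I$ to the spectrum therefore drops by at most $2\ell$ in a quiet step. Since $2\ell\tau\le\delta$, it stays at least $\delta$ as long as the steps are quiet. In each such step, $A$ and $A'$ have $n$ eigenvalues $x_i$ and $x_i'$ in $I$, with $|x_i-x'_i|\le2\ell$. Integrating the resolvents of $A'$ and $A''$ over $\Gamma$ shows that the corresponding spectral projectors satisfy

$$\|\Pi'-\Pi\|=O(\ell/\delta^2). \tag{9}$$

**An exact recursion for the group.** Put $f=F_+(a)\ge x_0/4$. On $\Gamma$ we have $F=F_++O(\ell^2/\delta)$, and $|F_+'|\le t^C$ on the enclosed disc. Hence $F\approx f$ on $\Gamma$. Factor

$$F=RS,\qquad S(z)=\prod_{i=1}^n\frac{x'_i-z}{x_i-z}.$$

On and outside $\Gamma$, we have $S=1+O(n\ell/\delta)\approx1$. The function $R$ collects the eigenvalues outside $I$, so it is analytic on the closed disc. By the maximum principle, $R\approx f$ there. Since $\log S$ is analytic outside $\Gamma$ and vanishes at infinity,

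$$\log R(z)=\frac1{2\pi i}\oint_\Gamma\frac{\log F(\zeta)}{\zeta-z}\,d\zeta\qquad\text{for }z\text{ inside }\Gamma. \tag{10}$$

Let $B$ be a symmetric $n\times n$ matrix with eigenvalues $x_i$. Before $g$ is drawn, choose an isometry $E$ from $\mathbb R^n$ onto the range of $\Pi$ with $AE=EB$. Put $g_I=E^\top g$ and $u_I=E^\top u=p(B)g_I$, and define

$$\kappa=\frac{u^\top Au}{\|u\|^4},\qquad w=\sqrt\kappa\,R(B)^{-1/2}u_I,\qquad B'=B-ww^\top. \tag{11}$$

Note that $\rho vv^\top=\kappa uu^\top$. The rational functions $S=F/R$ and $1-w^\top(B-z)^{-1}w$ have only simple poles, have the same residues, and tend to $1$ at infinity. So they are equal, and $B'$ has eigenvalues $x'_i$.

Starting from a diagonal matrix $B_0$, recursion (11) thus defines $B_1,B_2,\dots$ for as long as the steps of the block are quiet.

**Lemma B.5.** *In each of these quiet steps, the roots of $p$ are at distance at least $e^{-3t^3}$ from the spectrum of $B'$. Moreover,*

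$$|\det p(B')|\le2^t|\det p(B)|,\qquad\|p(B')^{-1}w\|\le(1-9h)\sqrt{\kappa/f}\;\|p(B)^{-1}u_I\|. \tag{12}$$

*Proof.* Let $\theta$ be a root of $p$. If $\theta\notin I$, its distance from the spectrum of $B'$ is at least $\delta$, and $S(\theta)\approx1$.

If $\theta\in I$, Lemma 4.4 gives $F(\theta)=F_0(\theta)\ge x_0/2$. The Sherman–Morrison formula and (T3) give

$$\|(A'-\theta)^{-1}\|\le e^{t^3}+2e^{2t^3}/x_0\le e^{3t^3}.$$

Also $S(\theta)=F_0(\theta)/R(\theta)\approx F_0(a)/f$, which is close to $1$ by (8).

In both cases $|S(\theta)|\le2$. Since $\det p(B')/\det p(B)=\prod_\theta S(\theta)$, the determinant bound follows.

For the norm bound, compare the residues of $1/F=(1/R)(1/S)$ at an eigenvalue $x'\in I$ of $A'$. Use Lemma 2.1(a) for $1/F$, and the identity $1/S=1+w^\top(B'-z)^{-1}w$. The squared norm of $w$ on the $x'$-eigenspace of $B'$ equals $\kappa R(x')$ times the squared norm of $u$ on the $x'$-eigenspace of $A'$. Hence

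$$\|p(B')^{-1}w\|\approx\sqrt{\kappa f}\;\|p(A')^{-1}\Pi'u\|, \tag{13}$$

where the last inverse is taken on the range of $\Pi'$.

Take $\chi(x)=\big(x(x-\frac12)\big)^m$ and $\xi=(A-\rho)\chi(A)g$. On $I$, each of $x$, $x-\rho$ and $\chi(x)$ is $\approx$ its value at $a$. So the definition of $\xi$ and identity (4) give

$$\|\Pi\xi\|\approx|(a-\rho)\chi(a)|\,\|g_I\|,\qquad\|\Pi'\xi\|\approx|a\chi(a)|\,\|p(A')^{-1}\Pi'u\|. \tag{14}$$

We have $|\chi|\le\varepsilon^m$ on $J_2\cup J_3^+$, and $|\chi|\le2^m\varepsilon^{-2}$ on $[-t,t]$. By (Q1) and (T1),

$$\|\xi\|\le2t\big(\varepsilon^m\sqrt{td}+2^m\varepsilon^{-2}\sqrt{tN}\big)\le\varepsilon^{-19}.$$

On the other hand, $|\chi(a)|\ge(x_0/2)^m\ge\varepsilon^{13}$, and $\|g_I\|\ge1$ by (T2). So $\|\Pi\xi\|\ge\varepsilon^{14}$. Since $\ell/\delta^2=\varepsilon^{110}$, (9) now gives $\|\Pi'\xi\|\approx\|\Pi\xi\|$.

Combining this with (13) and (14), we obtain

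$$\|p(B')^{-1}w\|\approx\frac f{F_0(a)}\sqrt{\kappa/f}\;\|g_I\|.$$

Finally, $f/F_0(a)\le1-10h$ by (8), and $\varepsilon^{10}=\varepsilon h$ is negligible compared with $h$. ∎

**Lemma B.6.** *There is a function $H(B,w)\ge0$, depending only on $t$ and $n$, with the following property. Condition on any history in which the earlier steps of the block were quiet. Then the law of $w$, restricted to the event that the current step is quiet, has density at most $H(B,w)$. Moreover,*

$$H\le e^{nt^5},\qquad\int_{\mathbb R^n}H(B'+ww^\top,w)\,dw\le\tfrac12\quad\text{for every symmetric }B'. \tag{15}$$

*Proof.* We first change variables from $u_I$ to $w$. Write $u=(u_I,u_0)$, where $u_0=u-\Pi u$, and fix a value of $u_0$ that occurs in a quiet outcome. All quiet outcomes with this $u_0$ lie in the ball $\|u_I\|\le2\ell\|u_0\|$.

On the whole ball, define $\kappa$ by (11) and put $F(\zeta)=1-\kappa u^\top(A-\zeta)^{-1}u$ for $\zeta\in\Gamma$. The gradients of $\log\kappa$ and of $F(\zeta)$ with respect to $u_I$ are $O(t/(\delta\|u_0\|))$. So $F\approx f$ on $\Gamma$ throughout the ball, where $f$ is taken from any one of these quiet outcomes. Formulas (10) and (11) therefore define $R$ and $w$ smoothly on the whole ball.

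By (10), the gradient of $\log R(x_i)$ is at most $t^C/(\delta^2\|u_0\|)$. Since $\|u_I\|\le2\ell\|u_0\|$, it follows that

$$\Big\|\frac1s\frac{\partial w}{\partial u_I}-\mathrm{Id}\Big\|=O(\varepsilon^{10}).$$

Here $s$ is the integer power of $1+\varepsilon^{10}$ nearest to the value of $\sqrt{\kappa/F(a)}$ at $u_I=0$. It depends only on $u_0$, and $s\approx\sqrt{\kappa/f}$ for each quiet outcome. Because the ball is convex, the map $u_I\mapsto w$ is injective on it, and

$$du_I\le s^{-n}e^{hn}\,dw. \tag{16}$$

Typicality gives $e^{-t^4}\le\|u\|\le e^{t^4}$, so $|\log s|\le2t^4$.

Next we discretize $p$. Let $\hat p$ be the monic polynomial obtained by rounding each root of $p$ to a multiple of $e^{-t^5}$. By (T3) and Lemma B.5, $\hat p/p=1+O(e^{-t^4})$ on the spectra of $A$ and $B'$. Since $\|g\|^2\le td$, this gives $\mathcal N_{p(A)}(u)\le2\mathcal N_{\hat p(A)}(u)$.

Put $\phi=(1-8h)s\hat p$. The roots of $p$ lie in $[-t,t]$, so $\phi$ belongs to a fixed set $\mathcal F$ of at most $e^{t^7}$ polynomials. Also $|\phi|\ge e^{-t^5}$ on the spectrum of $B'$. By (12),

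$$\|\phi(B')^{-1}w\|\le\|\hat p(B)^{-1}u_I\|,\qquad|\det\phi(B')|\le2^{t+1}e^{-8hn}s^n|\det\hat p(B)|.$$

Consequently,

$$\mathcal N_{\hat p(B)}(u_I)\le2^{t+1}e^{-8hn}s^n\,\mathcal N_{\phi(B')}(w). \tag{17}$$

By Lemma 4.3, the density of $u$ on quiet outcomes is at most $2d^t\sum_{\hat p}\mathcal N_{\hat p(A)}(u)$. In this sum, each term is restricted to the quiet outcomes whose polynomial rounds to $\hat p$. Each $\mathcal N_{\hat p(A)}(u)$ is the product of $\mathcal N_{\hat p(B)}(u_I)$ and a probability density in $u_0$.

For fixed $u_0$, apply (17) and (16), and bound the result by its sum over all possible $s$. Then integrate out $u_0$. Since $hn\ge\varepsilon^{-1}=t^m$, we have $2^{t+2}d^t\le e^{hn}$. So the density of $w$ is at most

$$H(B,w)=e^{-6hn}\sum_{\phi\in\mathcal F}\mathcal N_{\phi(B-ww^\top)}(w)\;\mathbf 1\big\{|\phi|\ge e^{-t^5}\text{ on the spectrum of }B-ww^\top\big\}.$$

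Each summand is at most $e^{nt^5}$. When $B-ww^\top=B'$ is held fixed, each summand is either zero or a probability density in $w$. Since $e^{-6hn}|\mathcal F|\le1/2$, both bounds in (15) follow. ∎

**Lemma B.7.** *A given block consists only of quiet steps with probability at most $e^{-t}$.*

*Proof.* Applying Lemma B.6 at each step bounds the probability by

$$\int\prod_{j=0}^{\tau-1}H(B_j,w_j)\;\mathbf 1\{\|B_\tau\|\le t\}\,dw_0\cdots dw_{\tau-1},\qquad B_{j+1}=B_j-w_jw_j^\top.$$

Let $\nu_j$ be the measure on symmetric matrices that the first $j$ factors induce on $B_j$.

The map $X\mapsto XX^\top$ sends Lebesgue measure on $\mathbb R^{n\times(n+1)}$ to a constant multiple of Lebesgue measure on the positive definite cone. This follows from the Wishart density with $n+1$ degrees of freedom (Muirhead, 1982, Theorem 3.2.1). The constant is $\pi^{n(n+1)/2}/\Gamma_n(\frac{n+1}2)\le e^{3n^2}$, where $\Gamma_n$ is the multivariate gamma function. By the first bound in (15), $\nu_{n+1}$ has density at most $\exp(n(n+1)t^5+3n^2)$.

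If $\nu_j$ has density $\psi$, then $\nu_{j+1}$ has density

$$B'\mapsto\int\psi(B'+ww^\top)\,H(B'+ww^\top,w)\,dw\le\tfrac12\sup\psi.$$

The set $\{\|B\|\le t\}$ has volume at most $(2t)^{n^2}$. So the probability is at most

$$\exp\big(n(n+1)t^5+3n^2\big)\,(2t)^{n^2}\,2^{-(\tau-n-1)}.$$

This is at most $e^{-t}$, because $\tau=\varepsilon^{-2}N^2\ge t^{2m}n^2$. ∎

Lemmas B.4 and B.7 give $\mathbb P(\mathcal E)\le Ke^{-t}$. Together with Lemma B.1, this yields

$$\mathbb P\big(\lambda_d(\Sigma_{K+1})\ge-t\big)\le e^{-t/18}+Ke^{-t}<e^{-t/20}$$

for large $t$, which proves Theorem 4.1. ∎

## C Auxiliary Lemmas

**Proof of Lemma 2.1.** The first two formulas in (a) are the determinant formula for a rank-one update. For (2), substitute $x=A$ in

$$\frac1{x-z}=\frac1{\rho-z}-\frac{x-\rho}{(\rho-z)^2}+\frac{(x-\rho)^2}{(\rho-z)^2(x-z)}$$

and use $v^\top(A-\rho)v=0$.

For (b), we use Krein's spectral shift function. By interlacing, the intervals $(\lambda_j(A'),\lambda_j(A))$ are disjoint. Let $\sigma$ be the indicator of their union minus the indicator of $[0,\rho]$. Then $\sigma\le0$ on $[0,\rho]$ and $\sigma\ge0$ elsewhere.

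Direct expansion shows that $\operatorname{tr}A^j-\operatorname{tr}A'^j$ equals $\rho$, $\rho^2$ and $\rho^3+3\rho\beta^2$ for $j=1,2,3$. Therefore

$$\int\sigma=\int x\sigma=0,\qquad\int x^2\sigma=\rho\beta^2.$$

The function $(\rho-x)\sigma(x)$ has integral zero. It is nonnegative for $x<0$ and nonpositive for $x>0$. Hence

$$\rho\beta^2=\int x(x-\rho)\sigma\le L\int|(\rho-x)\sigma|=2L\int_{x<0}(\rho-x)\sigma\le4L^2\int_{x<0}\sigma.$$

The last integral equals $\operatorname{tr}A'_--\operatorname{tr}A_-$. ∎

**Proof of Lemma 2.2.** Let $\eta=(C\log(Gt)/t)^2$. We may assume that $\eta\le1/2$. Map $T_{t-1}$ affinely to the interval $[\lambda_1(A)-L,\ \lambda_1(A)-\eta L]$. The resulting polynomial $q$ has $q(\lambda_1(A))\ge Gt$. So at most a fraction $t^{-2}$ of the squared norm of $q(A)g\in\mathcal K_t$ lies on that interval. Its Rayleigh quotient is therefore at least $\lambda_1(A)-\eta L-L/t^2$. ∎

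**Lemma C.1.** *Let $a_0,\dots,a_t$ be the nodes of $J$. Every polynomial $Q$ of degree at most $t$ satisfies $\max_{J^+}Q^2\le32\sum_iQ(a_i)^2$.*

*Proof.* Take $J=[-1,1]$ and write $Q=\sum_{j\le t}c_jT_j$. Discrete orthogonality at the zeros of $T_{t+1}$ gives

$$\frac1{t+1}\sum_iQ(a_i)^2=c_0^2+\frac12\sum_{j\ge1}c_j^2.$$

On $J^+$ we have $|T_j|\le T_t(1+2/t^2)\le\cosh2<4$. By the Cauchy–Schwarz inequality, $Q^2\le16(2t+1)\big(c_0^2+\frac12\sum_{j\ge1}c_j^2\big)$ on $J^+$, which gives the claim. ∎
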